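# Distributed Sampling without Smoothness: The Optimal Rate and an ADMM that Attains It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensus ADMM minimizes a sum of strongly convex local functions at a linear rate, and the proof uses smoothness only at the minimizer. We determine what the same hypotheses allow for sampling in high dimension. After $K$ communication rounds, the best possible Wasserstein error is proportional to $1/K$. This rate is attained by running consensus ADMM on Langevin trajectories with a growing penalty. The matching lower bound holds for arbitrary local computation and messages of any polynomial length, even when the minimizer is known. The two bounds agree up to a universal constant, for every condition number, on rings and fully connected networks. Polynomially many rounds in the dimension remain necessary even for symmetric, nearly isotropic targets. The same optimal rate holds for a class of targets with private convex constraints.

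**Keywords:** Markov chain Monte Carlo, distributed algorithms, alternating direction method of multipliers, nonsmooth sampling, communication lower bounds

## 1. Introduction

Splitting methods have long been used to distribute computation over a network. The alternating direction method of multipliers (ADMM) is popular because each agent accesses its function through a proximal step, so kinks and constraints need no special treatment.

Bayesian inference calls for samples from a posterior as well as its mode. Tzikas et al. (2024) proposed to carry the advantages of ADMM over to this task by adding noise to the proximal step of consensus ADMM (C-ADMM). They suggested that their sampler, D-ADMMS, also applies to indicator functions, and they left constrained sampling as an open direction. Their Wasserstein bound contains terms that do not vanish with the number of iterations. It therefore leaves the basic question unanswered: can distributed sampling inherit the convergence of ADMM?

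Their analysis suggests a precise form of this question. Like the linear convergence proof of Shi et al. (2014), on which it builds, it invokes Lipschitz continuity of the gradients only between an iterate and the minimizer. The local functions may have kinks everywhere else. We study sampling under this hypothesis. Our contributions are the following:

- We design a trajectory ADMM sampler, T-ADMMS, whose Wasserstein error after $K$ rounds is $O(1/K)$, with no error floor.
- We prove that no protocol does better in high dimension. The bounds match in the number of rounds, the dimension, the condition number and, on standard topologies, the network parameter.
- We show that preconditioning does not remove the obstruction. Two agents may need about $d^{1/5}$ rounds to sample a symmetric, nearly isotropic target to constant total variation error.
- We obtain the optimal rate for a Gaussian restricted to two private convex sets that contain a large ball.

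Section 2 reviews related work, and Section 3 formulates the problem. Section 4 describes the sampler. Section 5 contains the analysis and the main result, and Section 6 draws two consequences. Section 7 concludes. Proofs are in the appendices.

## 2. Related Work

**Distributed Langevin and splitting samplers.** Gradient-based methods include those of Gürbüzbalaban et al. (2021) and Liang et al. (2026). Islam and Zhu (2026) treat smooth functions on a constrained domain. Vono et al. (2022) analyze an ADMM-inspired Gibbs sampler in which each agent samples exactly from a local conditional distribution. *Our lower bound applies to every such scheme whose messages have polynomial length.*

**Parallel and nonsmooth Langevin algorithms.** For globally smooth, well-conditioned targets, Picard iteration on trajectories needs only polylogarithmically many rounds of gradient evaluations (Anari et al., 2024). Without smoothness, the subgradient analysis of Durmus et al. (2019) has an entropy bias linear in the step size, which corresponds to a Wasserstein rate of $K^{-1/2}$.

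Our sampler combines three known ideas. These are the proximal Langevin discretization (Bernton, 2018), iteration on whole trajectories (Lelarasmee et al., 1982), and acceleration by varying step sizes or penalties (Chambolle and Pock, 2011; Xu, 2017).

**Lower bounds.** Chains whose links alternate between two functions are standard in optimization (Arjevani and Shamir, 2015; Woodworth and Srebro, 2016; Scaman et al., 2018). Those round bounds restrict the local operations, and their difficulty lies in locating the minimizer. Lower bounds for parallel sampling, such as those of Dogariu (2026), concern oracle access. *Here the minimizer is given, and each agent knows its entire function.*

We use pointer chasing (Nisan and Wigderson, 1993; Yehudayoff, 2020), which Nanongkai et al. (2011) applied to networks. The new ingredient is a way to hide a chain in the typical set of a log-concave measure without moving its mode or its mean. Talwar (2019) separated sampling from optimization for nonconvex functions. Our functions are strongly convex.

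## 3. Problem Formulation

There are $N\ge2$ agents on a connected undirected graph $\mathcal G$, and agent $i$ has neighborhood $\mathcal N_i$. Each agent holds a private convex function $f_i$ on $\mathbb R^d$. The target is

$$\mu^*(x)\propto e^{-F(x)},\qquad F=\sum_i f_i .$$

A *protocol* runs for $K$ synchronous rounds. In each round, every agent sends each neighbor a bit string of predetermined length. This string may be any measurable function of the agent's $f_i$, the messages it has received, and a shared random source. We write $B\ge1$ for a bound on the total length of all messages.

At the end, agent $i$ outputs $X_i\in\mathbb R^d$. As in Tzikas et al. (2024), the goal is an independent sample at each agent. With $W$ the 2-Wasserstein distance, we set

$$\mathrm{Err}=N^{-1/2}\,W\big(\mathrm{law}(X_1,\dots,X_N),\,(\mu^*)^{\otimes N}\big).$$

Let $L_-$ and $L_+$ be the signed and signless Laplacians of $\mathcal G$. Let $\lambda$ be the smallest positive eigenvalue of $L_-$, and $\Lambda$ the largest eigenvalue of $L_+$. The graph condition number is $\tau_G=\sqrt{\Lambda/\lambda}\ge1$.

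We also let $\Delta\ge1$ be the largest distance between two disjoint sets that each contain at least $N/4$ agents. Both $\tau_G$ and $\Delta$ are of order $1$ on the complete graph, $\sqrt N$ on a square grid, and $N$ on a ring.

## 4. Description of the Proposed Method

### 4.1 Background on C-ADMM

C-ADMM with penalty $\rho$ performs the updates

$$x_i^{(k+1)}=\operatorname*{argmin}_x\Big\{f_i(x)+\langle p_i^{(k)},x\rangle+\rho\sum_{j\in\mathcal N_i}\Big\|x-\tfrac12\big(x_i^{(k)}+x_j^{(k)}\big)\Big\|^2\Big\},$$

$$p_i^{(k+1)}=p_i^{(k)}+\rho\sum_{j\in\mathcal N_i}\big(x_i^{(k+1)}-x_j^{(k+1)}\big).$$

D-ADMMS adds fresh noise to the first update. One index then counts both the steps of the Markov chain and the steps toward consensus.

### 4.2 The Proposed Method: T-ADMMS

We separate these two indices. The noise is drawn once, each local variable is a trajectory indexed by $t=1,\dots,n$, and ADMM enforces agreement on the trajectory. We state the method in the normalized coordinates of Section 5.1.

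> **Algorithm 1 (T-ADMMS).** Parameters: $K$, $n$, a time step $\delta$, and penalties $\rho_k=(k+1)/(3N\Lambda)$.
>
> **Initialization.** Draw shared independent $w_1,\dots,w_n\sim\mathcal N(0,I)$. Every trajectory equals $0$ at $t=0$. Set $p_i^{(0)}=0$ and $x_{i,t}^{(0)}=(x_{i,t-1}^{(0)}+\sqrt{2\delta}\,w_t)/(1+\delta)$.
>
> **For $k=0,\dots,K-1$, each agent $i$ does the following.**
>
> 1. For $t=1,\dots,n$, let $x_{i,t}^{(k+1)}$ minimize
> $$f_i(x)+\langle p_{i,t}^{(k)},x\rangle+\rho_k\sum_{j\in\mathcal N_i}\Big\|x-\tfrac12\big(x_{i,t}^{(k)}+x_{j,t}^{(k)}\big)\Big\|^2+\frac{\|x-x_{i,t-1}^{(k+1)}-\sqrt{2\delta}\,w_t\|^2}{2N\delta}.$$
> 2. Exchange $x_i^{(k+1)}$ with the neighbors.
> 3. Set $p_i^{(k+1)}=p_i^{(k)}+\rho_k\sum_{j\in\mathcal N_i}\big(x_i^{(k+1)}-x_j^{(k+1)}\big)$.
>
> **Output.** Form $\bar x_i=\sum_k\rho_kx_i^{(k+1)}/\sum_k\rho_k$. Return $X_i=\bar x_{i,t_i}$, where the $t_i$ are independent and uniform on $\{1,\dots,n\}$.

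The only operation on $f_i$ is its proximal map.

## 5. Theoretical Analysis

We first express T-ADMMS as a method for a monotone inclusion and give a recursive inequality for it. We then construct the hard instances. The main result is Theorem 5.

### 5.1 Assumptions, Definitions, and an Equivalent Expression of T-ADMMS

**Assumption 1.** Each $f_i$ is $m$-strongly convex, with $m>0$.

**Assumption 2.** Let $x^*$ minimize $F$. Each $f_i$ is differentiable at $x^*$, and for some $M>m$ and all $x$,

$$f_i(x)\le f_i(x^*)+\langle\nabla f_i(x^*),x-x^*\rangle+\tfrac M2\|x-x^*\|^2 .$$

**Assumption 3.** The agents know $\mathcal G$, $m$, $M$ and $x^*$.

Up to a factor of two in $M$, Assumption 2 is the Lipschitz gradient condition with one point fixed at $x^*$; see (7). Assumption 3 treats the optimization problem as solved, so that we measure the cost of sampling alone. Define

$$\kappa=\frac Mm,\qquad \omega=\min\{\kappa-1,\sqrt{\kappa-1}\},\qquad \sigma=\sqrt{\frac d{Nm}} .$$

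Returning $x^*$ gives $\mathrm{Err}\le\sigma$, so $\sigma$ is the natural scale of the error.

Since $\sum_i\nabla f_i(x^*)=0$, each agent can subtract its tangent plane at $x^*$ without changing the target. After translating and rescaling, we may assume that $x^*=0$, $m=1/N$, $\sigma=\sqrt d$, and

$$f_i(x)=\frac{\|x\|^2}{2N}+h_i(x),\qquad h_i\text{ convex},\qquad 0\le h_i(x)\le\frac{\kappa-1}{2N}\|x\|^2 .\tag{1}$$

On trajectories $x\in\mathbb R^{nd}$, with $x_0=0$, define

$$A_i(x)_t=\frac{x_t-x_{t-1}-\sqrt{2\delta}\,w_t}{N\delta}+\partial f_i(x_t).$$

Let $z$ be the centralized proximal Langevin trajectory,

$$z_t=\mathrm{prox}_{\delta F}\big(z_{t-1}+\sqrt{2\delta}\,w_t\big),\qquad z_0=0.$$

There are subgradients $g_{i,t}\in\partial h_i(z_t)$ such that

$$(1+\delta)z_t+\delta\sum_i g_{i,t}=z_{t-1}+\sqrt{2\delta}\,w_t .\tag{2}$$

Stack the agents' variables as $X^{(k)}$ and $p^{(k)}$, and their operators as $A$. Put $Z=(z,\dots,z)$ and $p_i^*=N^{-1}\sum_jg_j-g_i$. The Laplacians act on the agent index.

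**Lemma 1.** The operator $A$ is $m$-strongly monotone, $-p^*\in A(Z)$, and

$$-p^{(k+1)}-\rho_kL_+\big(X^{(k+1)}-X^{(k)}\big)\in A\big(X^{(k+1)}\big),\qquad p^{(k+1)}=p^{(k)}+\rho_kL_-X^{(k+1)} .$$

*Proof.* See Appendix A.

### 5.2 A Recursive Inequality for T-ADMMS

Write $\|v\|_Q^2=\langle v,Qv\rangle$, and let $\dagger$ denote the pseudoinverse. Define

$$E_k=\rho_k^2\|X^{(k)}-Z\|_{L_+}^2+\|p^{(k)}-p^*\|_{L_-^\dagger}^2,\qquad \Gamma=\sum_{i,t}\|g_{i,t}\|^2 .$$

**Lemma 2.** For every realization of the noise,

$$E_{k+1}+m\rho_k\|X^{(k+1)}-Z\|^2\le E_k .$$

Consequently, $\sum_i\|\bar x_i-z\|^2\le 7N^2\tau_G^2\,\Gamma/K^2$.

*Proof.* See Appendix A.

The constants do not involve $\delta$. A finer discretization therefore costs no extra rounds.

### 5.3 A Family of Hard Instances

Fix an integer $T\ge8$ and a number $\beta>0$. Put

$$b=\lfloor d/T\rfloor,\qquad P=(dB)^{10},\qquad s=\min\Big\{\frac1{13},\frac\beta{6400\,T}\Big\}.$$

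We assume, for a large universal constant $C_0$, that

$$s^2b\ge C_0T^2\log P .\tag{3}$$

There is then a set $\mathcal U\subset\{-1,1\}^b$ of $P$ vectors, called *pointers*, with two properties:

- **(U1)** For distinct $u,u'\in\mathcal U$, both $|\langle u,u'\rangle|$ and $|\langle u,\mathbf 1\rangle|$ are at most $sb/(8T)$.
- **(U2)** For every $v\in\mathbb R^b$, at least $0.4P$ pointers satisfy $\langle u,v\rangle\le0$.

Indeed, independent uniform sign vectors have both properties with positive probability, by Hoeffding's inequality and a union bound. For (U2), homogeneous halfspaces cut out at most $2^{2b^2}$ subsets of the cube.

Fix $u_0\in\mathcal U$. An instance is specified by maps $\phi_1,\dots,\phi_{T-1}:\mathcal U\to\mathcal U$, which define a chain $u_j=\phi_j(u_{j-1})$.

Split the first $Tb$ coordinates of $x$ into blocks $x_{[0]},\dots,x_{[T-1]}\in\mathbb R^b$. We use one of two kinds of features:

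$$\theta_{j,u}(x)=\sum_{l=1}^bu(l)\,x_{[j]}(l)^2\quad\text{(quadratic)},\qquad \theta_{j,u}(x)=\frac{\|x\|}{\sqrt d}\langle u,x_{[j]}\rangle\quad\text{(conic)}.$$

The links of the chain are

$$\psi_0=\Big(\frac{s\|x\|^2}T-\theta_{0,u_0}\Big)_+,\qquad \psi_j=\max_{u\in\mathcal U}\Big(\theta_{j-1,u}-\theta_{j,\phi_j(u)}-\frac{\theta_{0,u_0}}{2T}\Big)_+\quad(1\le j<T).$$

The link $\psi_0$ pushes the feature of $u_0$ above its typical value. The link $\psi_j$ passes a large feature from any pointer $u$ to $\phi_j(u)$. Its owner does not know in advance which $u$ matters.

Let $\Psi_1$ be the sum of the odd links, $\Psi_2$ the sum of the even links, and $\Psi=\Psi_1+\Psi_2$. These functions are homogeneous of degree two. Summing the links along the chain gives

$$\theta_{j,u_j}(x)\ \ge\ \Big(1-\frac j{2T}\Big)\theta_{0,u_0}(x)-\sum_{l=1}^j\psi_l(x)\ \ge\ \frac{s\|x\|^2}{2T}-\Psi(x).\tag{4}$$

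We take $F=\frac12\|x\|^2+H_1+H_2$, with $H_a$ as follows.

| Case | Features | $\beta$ | $H_a(x)$ |
|---|---|---|---|
| I: $\kappa<73$ | quadratic | $(\kappa-1)/32$ | $\beta\,(2\lVert x\rVert^2+\Psi_a)$ |
| II: $\kappa\ge73$ | conic | $\sqrt{(\kappa-1)/72}$ | $(\lVert x\rVert+\beta\Psi_a/\lVert x\rVert)^2$, with $H_a(0)=0$ |
| III: constraints | quadratic | any value in $(0,\frac12]$ | convex indicator of $\{\lVert x\rVert^2+\beta\Psi_a\le d/2\}$ |

The next lemma says that a true sample carries the whole chain.

**Lemma 3.** Each $H_a$ is convex. In Cases I and II, $0\le H_a\le(\kappa-1)\|x\|^2/8$. In all cases and for all maps $\phi_j$, a sample $Y\sim\mu^*$ satisfies, with probability at least $0.95$,

$$\|Y\|^2\ge\frac d{80}\qquad\text{and}\qquad\theta_{j,u_j}(Y)\ge\frac{s\|Y\|^2}{4T}\quad\text{for all }j .\tag{5}$$

*Proof.* See Appendix B.

In contrast, a short protocol cannot learn the later pointers. An *exchange* is a pair of simultaneous messages between two parties.

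**Lemma 4.** Let the maps $\phi_j$ be independent and uniformly random. Party 1 holds the odd maps, and party 2 holds the even maps. Suppose party 1 outputs $X$ after $R$ exchanges of total length at most $B$. Then for every even $j$ with $R<j<T$,

$$\mathbb P\big(\theta_{j,u_j}(X)\le0\big)\ge0.35 .$$

*Proof.* See Appendix C.

### 5.4 Our Main Result

**Theorem 5.** There are universal constants $c,C>0$ such that the following hold under Assumptions 1–3, for every connected graph, every $\kappa>1$ and every $K\ge1$.

**(a)** With suitable $n$ and $\delta$, and messages of $d\cdot\mathrm{poly}(N,K,\kappa,1/\omega,\log d)$ bits, T-ADMMS achieves

$$\mathrm{Err}\le\frac{8\,\omega\,\tau_G}K\,\sigma .$$

**(b)** Let $R=\lceil K/\Delta\rceil$, and suppose that

$$d\ge C\,R^3(1+R/\omega)^2\log(dB).\tag{6}$$

Then every protocol with $K$ rounds and at most $B$ bits has an instance on which

$$\mathrm{Err}\ge c\,\min\{1,\omega/R\}\,\sigma .$$

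It also has an instance on which the law of some agent's output is at total variation distance at least $0.3$ from $\mu^*$.

**(c)** If $\kappa\le2$, the instances in (b) can be chosen so that every $f_i$ is even and

$$\frac1{\kappa Nm}I\preceq\mathrm{Cov}(\mu^*)\preceq\frac1{Nm}I .$$

*Proof.* See Appendix D.

Suppose that $\tau_G$ and $\Delta$ are comparable, that $K\ge\Delta$, that $B$ is large enough for (a), and that (6) holds. The minimax error is then

$$\Theta\Big(\sigma\min\Big\{1,\frac{\omega\,\tau_G}K\Big\}\Big),$$

with no logarithmic gap. For $\kappa\ge2$ and small $\varepsilon$, reaching error $\varepsilon\sigma$ in high dimension thus takes $\Theta(\tau_G\sqrt\kappa/\varepsilon)$ rounds. Under Assumptions 1 and 2, C-ADMM finds an unknown minimizer in a number of rounds proportional to $\log(1/\varepsilon)$.

The difference arises because optimization iterates approach the one point where the functions are known to be smooth. Samples remain at distance of order $\sigma$ from that point.

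## 6. Consequences

### 6.1 Nearly Isotropic Targets

Apply parts (b) and (c) with $N=2$, $m=1/2$ and $\kappa=1+\eta$.

**Corollary 6.** Let $0<\eta\le1$. Suppose two agents can sample to total variation error $1/4$ from every instance of (1) with even local functions and covariance between $(1+\eta)^{-1}I$ and $I$. Then their protocol satisfies

$$K+1\ge c\Big(\frac{\eta^2d}{\log(dB)}\Big)^{1/5}.$$

Here the mode and mean are known exactly, and the covariance is known within a factor $1+\eta$. Nevertheless, for fixed $\eta$, a protocol with $d^{o(1)}$ rounds must send $\exp(d^{1-o(1)})$ bits. The global smoothness assumed by parallel samplers of polylogarithmic depth therefore cannot be replaced by these conditions.

### 6.2 Private Constraints

**Corollary 7.** Let $\mu^*$ be the standard Gaussian restricted to $\mathcal K_1\cap\mathcal K_2$. Agent $a\in\{1,2\}$ holds the closed convex set $\mathcal K_a$, which contains the centered ball of radius $\sqrt d/2$. Then $K$ rounds suffice for

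$$\mathrm{Err}\le23\sqrt d/K+1.2 .$$

Conversely, let $0<\beta\le1/2$ and $d\ge CK^5\beta^{-2}\log(dB)$. Then every protocol has $\mathrm{Err}\ge c\beta\sqrt d/K$ on some such pair. The two sets can be taken symmetric and between the centered balls of radii $(1-\beta)\sqrt{d/2}$ and $\sqrt{d/2}$.

*Proof.* See Appendix E.

Taking $\beta=1/2$ shows that the optimal error in this range is $\Theta(\sqrt d/K)$.

## 7. Conclusions and Future Work

Under the hypotheses that make C-ADMM converge linearly, the optimal rate of distributed sampling in high dimension is $1/K$, and ADMM on trajectories attains it.

The sampler uses shared randomness and synchronous links, and each message contains polynomially many vectors. For fixed $\kappa$, the lower bound covers $K/\Delta$ up to about $d^{1/5}$, and we do not claim that this range is the largest possible.

Open directions include: i) the optimal rate beyond that range, ii) attaining the rate with one vector per message, iii) graphs for which $\tau_G$ is much larger than $\Delta$, and iv) constraint sets with small inner radius.

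## Appendix A. Proofs of Lemmas 1 and 2

**Lemma 1.** If $e$ is a difference of two trajectories, then $e_0=0$ and

$$\sum_t\langle e_t-e_{t-1},e_t\rangle\ge\tfrac12\|e_n\|^2\ge0 .$$

Together with Assumption 1, this gives strong monotonicity. Equation (2) gives $-p_i^*\in A_i(z)$.

Twice the degree matrix is $L_++L_-$. The optimality condition of the primal step is therefore

$$0\in A(X^{(k+1)})+p^{(k)}+\rho_k(L_++L_-)X^{(k+1)}-\rho_kL_+X^{(k)} .$$

Substituting the dual update proves the lemma. ∎

**Lemma 2, Step 1: The recursion.** Let $e^k=X^{(k)}-Z$ and $q^k=p^{(k)}-p^*$. Each $q^k$ sums to zero over the agents, so it lies in the range of $L_-$. Also $q^{k+1}-q^k=\rho_kL_-e^{k+1}$. Hence

$$\rho_k\langle q^{k+1},e^{k+1}\rangle=\langle q^{k+1},L_-^\dagger(q^{k+1}-q^k)\rangle .$$

By Lemma 1,

$$m\|e^{k+1}\|^2+\langle q^{k+1},e^{k+1}\rangle+\rho_k\langle L_+(e^{k+1}-e^k),e^{k+1}\rangle\le0 .$$

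Multiply by $2\rho_k$, and use $2\langle a,Q(a-a')\rangle\ge\|a\|_Q^2-\|a'\|_Q^2$ for $Q\succeq0$. This yields

$$2m\rho_k\|e^{k+1}\|^2+\rho_k^2\|e^{k+1}\|_{L_+}^2+\|q^{k+1}\|^2_{L_-^\dagger}\le E_k .$$

Our penalties satisfy $\rho_{k+1}^2-\rho_k^2\le m\rho_k/\Lambda$, and the recursion follows.

**Step 2: Summation.** The difference $e=z-x_i^{(0)}$ solves $(e_t-e_{t-1})/\delta+e_t=-\sum_jg_{j,t}$. Taking the inner product with $e$ gives $\|e\|^2\le\|\sum_jg_j\|^2\le N\Gamma$. Thus $\|e^0\|^2\le N^2\Gamma$. Since $\|p^*\|^2\le\Gamma$,

$$E_0\le\frac\Gamma{9\Lambda}+\frac\Gamma\lambda .$$

Finally, $m\sum_{k<K}\rho_k\ge K^2/(6N^2\Lambda)$. Summing the recursion and applying Jensen's inequality gives

$$\sum_i\|\bar x_i-z\|^2\le\frac{6N^2\Lambda E_0}{K^2}\le\frac{7N^2\tau_G^2\Gamma}{K^2}.\qquad∎$$

## Appendix B. Proof of Lemma 3

### Step 1: Convexity and growth

With quadratic features, $\Psi_a$ is a maximum of diagonal quadratic forms. Each form is obtained by selecting one term from each link. We bound its coefficients.

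Apart from the terms $\theta_{0,u_0}/(2T)$ and $s\|x\|^2/T$, links of equal parity involve disjoint blocks and contribute coefficients of size at most $1$. The excepted terms contribute at most $1/2$ and $s$, respectively. So every coefficient lies in $[-2,2]$.

It follows that $2\|x\|^2+\Psi_a$ is convex and that $0\le\Psi_a\le2\|x\|^2$. This proves the claims about $H_a$ in Cases I and III.

With conic features, $\Psi_a/\|x\|$ is a sum of maxima of convex functions, and it is nonnegative. Hence $H_a$ is the square of a nonnegative convex function. For any choice of one pointer per block, Cauchy–Schwarz bounds the sum of the absolute features by $\|x\|^2$. Again $\Psi_a\le2\|x\|^2$. Since $\beta\ge1$ in Case II,

$$H_a\le9\beta^2\|x\|^2=(\kappa-1)\|x\|^2/8 .$$

### Step 2: The set where every link vanishes is not too small

Let $\mathcal Z=\{\Psi=0\}$, and let $\gamma$ be the standard Gaussian. Define a product Gaussian $\nu$ by changing only the coordinates in the blocks:

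- With quadratic features, coordinate $l$ of block $j$ has mean $0$ and variance $1+4s\,u_j(l)$.
- With conic features, it has mean $4s\,u_j(l)$ and variance $1$.

In both cases $\mathrm{KL}(\nu\|\gamma)\le8s^2d$.

Let $\ell_{j,u}$ denote $\theta_{j,u}$ in the quadratic case and $\langle u,x_{[j]}\rangle$ in the conic case. By (U1), its mean under $\nu$ is within $sb/(4T)$ of $4sb\,\mathbf 1\{u=u_j\}$. By Bernstein's inequality, it deviates from its mean by more than $sb/(4T)$ with probability at most $2\exp(-cs^2b/T^2)$.

By (3), a union bound and Chebyshev's inequality, the following holds with $\nu$-probability at least $1/2$:

$$\|x\|^2\le2d,\qquad\big|\ell_{j,u}-4sb\,\mathbf 1\{u=u_j\}\big|\le\frac{sb}{2T}\quad\text{for all }j,u .$$

On this event $\ell_{0,u_0}\ge3sb$. Since $d/T\le3b/2$, we get $\psi_0=0$. Moreover, for every $u$, whether or not $u=u_{j-1}$,

$$\ell_{j-1,u}-\ell_{j,\phi_j(u)}\le\frac{sb}T\le\frac{\ell_{0,u_0}}{2T} .$$

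So every $\psi_j$ vanishes, and $\nu(\mathcal Z)\ge1/2$.

Data processing gives $\mathrm{KL}(\nu\|\gamma)\ge\nu(\mathcal Z)\log(1/\gamma(\mathcal Z))-\log2$. Therefore

$$\gamma(\mathcal Z)\ge\tfrac14e^{-16s^2d}.$$

Because $\mathcal Z$ is a cone, the same bound holds for its normalized measure on the unit sphere.

### Step 3: The law of the direction of a sample

Write $\xi=Y/\|Y\|$. We claim that there is a function $V\ge\beta\Psi/10$ on the sphere with the following property. The density of $\xi$ is proportional to a function that equals $1$ on $\mathcal Z$ and is at most $(1+V)^{-d/4}$ everywhere.

In Cases I and II, $F$ is homogeneous of degree two. On the sphere, write $F=c_0(1+V)$, with $c_0=\frac12+4\beta$ in Case I and $c_0=\frac52$ in Case II. Then $c_0\le10$, $V\ge\beta\Psi/10$, and $V=0$ on $\mathcal Z$. Polar integration shows that the density of $\xi$ is proportional to $(1+V)^{-d/2}$. It also shows that $F(Y)$ has the Gamma distribution with shape $d/2$ and scale $1$.

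In Case III, put $V=\beta\max\{\Psi_1,\Psi_2\}$. The support has radius $r(\xi)=\sqrt{d/(2(1+V))}$ in direction $\xi$. The density of $\xi$ is proportional to $I(r(\xi))$, where

$$I(r)=\int_0^rt^{d-1}e^{-t^2/2}\,dt .$$

The function $t^{d/2}e^{-t^2/2}$ increases for $t^2\le d/2$. Hence $I(\alpha r)\le\alpha^{d/2}I(r)$ whenever $\alpha\le1$ and $r^2\le d/2$. This proves the claim.

### Step 4: Conclusion

Since $160s^2\le1$, Steps 2 and 3 give

$$\mathbb P\big(V(\xi)>160s^2\big)\le4e^{16s^2d}(1+160s^2)^{-d/4}\le4e^{-4s^2d}.$$

Outside this event, $\Psi(\xi)\le1600s^2/\beta\le s/(4T)$. Then (4) gives the second part of (5).

It remains to bound $\|Y\|$ when $V(\xi)\le1$. In Cases I and II, $\|Y\|^2\ge F(Y)/20$, and $\mathbb P(F(Y)<d/4)\le8/d$. In Case III, $r(\xi)^2\ge d/4$, and $\mathbb P(\|Y\|<r(\xi)/2)\le2^{-d/2}$. For large $C_0$, the total failure probability is at most $0.05$. ∎

## Appendix C. Proof of Lemma 4

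This is the standard pointer-chasing induction (Nisan and Wigderson, 1993; Yehudayoff, 2020), which we include in the form needed here.

Fix the protocol's randomness, and append empty exchanges after exchange $R$. Let $\mathcal F_r$ consist of the first $r$ exchanges and $u_0,\dots,u_r$. Each revealed item depends on one party's input and on earlier items. The two inputs are therefore independent given $\mathcal F_r$. Define

$$\epsilon_r=\mathbb E\,\mathrm{TV}\big(\mathrm{law}(u_{r+1}\mid\mathcal F_r),\mathrm{Unif}(\mathcal U)\big),$$

and note that $\epsilon_0=0$.

For $r\ge1$, let $\mathcal H$ consist of $\mathcal F_{r-1}$ and the $r$-th message of the owner of $\phi_{r+1}$. Given $\mathcal H$, the rest of $\mathcal F_r$, including $u_r$, depends only on the other party's input. Consequently,

$$\mathrm{law}(\phi_{r+1}\mid\mathcal F_r)=\mathrm{law}(\phi_{r+1}\mid\mathcal H),\qquad\mathrm{law}(u_r\mid\mathcal H)=\mathrm{law}(u_r\mid\mathcal F_{r-1}).$$

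Let $D(u)\in[0,1]$ be the total variation distance from $\mathrm{law}(\phi_{r+1}(u)\mid\mathcal H)$ to the uniform law. Then

$$\epsilon_r=\mathbb ED(u_r)\le\epsilon_{r-1}+\frac1P\sum_u\mathbb ED(u).$$

The entropy of $\mathcal H$ is at most $B+T\log P$. The $P$ values of $\phi_{r+1}$ are independent, so their mutual informations with $\mathcal H$ sum to at most this amount. By the inequalities of Pinsker and Jensen,

$$\epsilon_r\le\epsilon_{r-1}+\sqrt{\frac{B+T\log P}{2P}} .$$

Since $P=(dB)^{10}$, $T\le d$, and $d$ is large by (3), every $\epsilon_r$ is at most $0.05$.

Now let $j>R$ be even. Given $\mathcal F_{j-1}$, the output $X$ depends only on party 1's input, and $u_j$ depends only on party 2's. They are conditionally independent. The map $u\mapsto\theta_{j,u}(X)$ is linear, so (U2) gives

$$\mathbb P\big(\theta_{j,u_j}(X)\le0\big)\ge0.4-\epsilon_{j-1}\ge0.35 .\qquad∎$$

## Appendix D. Proof of Theorem 5

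We use the normalization (1). Steps 1–4 prove (a), Steps 5 and 6 prove (b), and Step 7 proves (c).

### Step 1: The size of the multipliers

Let $\alpha=(\kappa-1)/N$ and $g\in\partial h_i(x)$. For all $y$, we have $\frac\alpha2\|y\|^2\ge h_i(y)\ge\langle g,y-x\rangle$. Taking $y=g/\alpha$ gives

$$\|g\|^2\le2\alpha\langle g,x\rangle,\qquad\|g\|\le2\alpha\|x\| .\tag{7}$$

Square (2), take expectations, and drop the term $\delta^2\|z_t+\sum_ig_{i,t}\|^2$. Summing over $t$ gives

$$\frac1n\sum_t\mathbb E\Big[\|z_t\|^2+\sum_i\langle g_{i,t},z_t\rangle\Big]\le d .\tag{8}$$

By (7) and (8),

$$\frac{\mathbb E\Gamma}n\le\min\{2\alpha d,\ 4N\alpha^2d\}\le\frac{4\omega^2d}N .$$

Lemma 2 now yields

$$\frac1N\sum_i\mathbb E\|X_i-z_{t_i}\|^2\le\frac{28\,\tau_G^2\omega^2d}{K^2}.\tag{9}$$

### Step 2: The discretization error

Set

$$\varepsilon=\min\{1,\omega/K\},\qquad\delta=\frac{\varepsilon^4}{100\kappa^2},\qquad n=\Big\lceil\frac{2N}{\varepsilon^2\delta}\Big\rceil,\qquad S=n\delta .$$

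Let $\nabla F$ be a measurable selection of $\partial F$. Let $Y_r$ be the stationary Langevin diffusion

$$dY_r=-\nabla F(Y_r)\,dr+\sqrt2\,d\mathcal B_r,\qquad Y_0\sim\mu^*,$$

whose Brownian increments over the time grid are $\sqrt\delta\,w_t$.

Strong convexity gives $\mathbb E\|Y_r\|^2\le d$. By (7), every subgradient of $F$ at $x$ has norm at most $2\kapp\|x\|$.

Put $e_t=z_t-Y_{t\delta}$ and $G_t=z_t+\sum_ig_{i,t}\in\partial F(z_t)$. Use $\|e_t\|^2-\|e_{t-1}\|^2\le2\langle e_t-e_{t-1},e_t\rangle$ and strong monotonicity of $\partial F$. We obtain

$$\|e_t\|^2-\|e_{t-1}\|^2\le2\int_{(t-1)\delta}^{t\delta}\Big(-\|z_t-Y_r\|^2+\|G_t-\nabla F(Y_r)\|\,\|Y_r-Y_{t\delta}\|\Big)dr .$$

By (8), the root mean square of $G_t-\nabla F(Y_r)$, over time and randomness, is at most $4\kappa\sqrt d$. That of $Y_r-Y_{t\delta}$ is at most $(\sqrt{2\delta}+2\kappa\delta)\sqrt d$. Summing over $t$ gives

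$$\frac1S\int_0^S\mathbb E\|z_{\lceil r/\delta\rceil}-Y_r\|^2dr\le\frac d{2S}+4\kappa d\big(\sqrt{2\delta}+2\kappa\delta\big)\le\varepsilon^2d .\tag{10}$$

### Step 3: Independence of the outputs

Write $t_i=\lceil r_i/\delta\rceil$, with the $r_i$ independent and uniform on $(0,S]$. Condition on these times and sort them.

At the earliest time, keep the value of $Y$. For each later time, start a new diffusion at the preceding time from a fresh sample of $\mu^*$, and drive it by the same Brownian motion. The resulting endpoints $Y_i'$ use disjoint Brownian increments. They are therefore independent with law $\mu^*$.

Synchronous contraction bounds $\mathbb E\|Y_{r_i}-Y_i'\|^2$ by $2de^{-2\zeta}$, where $\zeta$ is the gap preceding $r_i$. Averaging over the times gives

$$\frac1N\sum_i\mathbb E\|Y_{r_i}-Y_i'\|^2\le\frac{2d}N\sum_{i\ne j}\mathbb E\big[e^{-2(r_i-r_j)}\mathbf 1\{r_i>r_j\}\big]\le\frac{dN}S\le\varepsilon^2d .\tag{11}$$

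Together, (9)–(11) give $\mathrm{Err}\le(\sqrt{28}+2)\,\tau_G\omega\sqrt d/K$.

### Step 4: Finite messages

Round each transmitted number $y$ toward zero to a multiple of $2^{-q}$, and clip it to $[-2^q,2^q]$. This does not increase $|y|$, and it changes $y$ by at most $2^{-q}(1+y^2)$.

By strong monotonicity, one iteration is a $Q$-Lipschitz function of the noise, the local states and the received messages, with $Q=\mathrm{poly}(N,K,n)$. It maps zero to zero. Hence all iterates have norm at most $Q^{O(K)}\|w\|$, and rounding changes the outputs by at most $2^{-q}Q^{O(K)}d$ in root mean square.

Since $\sqrt{28}+2<8$, a precision $q=O(K\log Q+\log(d/\varepsilon))$ proves (a).

### Step 5: Reduction to two parties

Set $T=4R+4$. In Cases I and II we have $\beta\ge\omega/32$, so $s\ge c\min\{1,\omega/R\}$. Thus (6) implies (3).

Choose disjoint sets $\mathcal V_1,\mathcal V_2$, each of at least $N/4$ agents, at distance $\Delta$. Give $h_i=H_a/|\mathcal V_a|$ to each $i\in\mathcal V_a$, and $h_i=0$ to the other agents. By Lemma 3, this instance satisfies (1).

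Party $a$ knows the input of every agent outside the opposite set. A message sent from the opposite set in round $t$ cannot affect messages sent from $\mathcal V_a$ before round $t+\Delta$. Given the opposite set's messages up to some round, party $a$ can therefore compute all messages of $\mathcal V_a$ for the next $\Delta$ rounds. It sends these in one exchange.

After $R$ exchanges and at most $B$ bits, party 1 can compute the output of every agent in $\mathcal V_1$. So Lemma 4 applies to each such output.

### Step 6: From missed pointers to distance

Choose the maps uniformly at random, and fix an agent in $\mathcal V_1$ with output $X$. For each instance, take any coupling of $X$ with $Y\sim\mu^*$.

Let $J$ be the set of even $j$ with $R<j<T$, so that $|J|\ge T/4$. Let

$$J'=\{j\in J:\theta_{j,u_j}(X)\le0\},$$

and let $\mathcal E$ be the event (5). Lemmas 3 and 4 give

$$\mathbb P\big(\mathcal E\text{ and }j\in J'\big)\ge0.3\qquad(j\in J).\tag{12}$$

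In particular, $\mathbb P(X\ne Y)\ge0.3$. Choosing maximal couplings proves the total variation statement.

For the Wasserstein bound, work on $\mathcal E$ and put $\vartheta=s\|Y\|^2/(4T)$.

*Quadratic features.* Fix $j\in J'$, and split block $j$ into parts $x_+,x_-$ according to the signs of $u_j$. The function $\|x_+\|-\|x_-\|$ is $\sqrt2$-Lipschitz. It is nonpositive at $X$, and at least $\vartheta/(\sqrt2\|Y_{[j]}\|)$ at $Y$. Thus

$$\|X_{[j]}-Y_{[j]}\|\ge\frac\vartheta{2\|Y_{[j]}\|}.$$

Also, Cauchy–Schwarz gives $\sum_{j\in J'}\|Y_{[j]}\|^{-2}\ge|J'|^2/\|Y\|^2$.

*Conic features.* For $j\in J'$, we have $\langle u_j,Y_{[j]}-X_{[j]}\rangle\ge\vartheta\sqrt d/\|Y\|$. Thus

$$\|X_{[j]}-Y_{[j]}\|\ge\frac{\vartheta\sqrt T}{\|Y\|}.$$

In both cases, summing the squares over $J'$ gives

$$\|X-Y\|\ge\frac{\vartheta|J'|}{2\|Y\|}\ge\frac{s|J'|}{8T}\sqrt{\frac d{80}}\qquad\text{on }\mathcal E .$$

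By (12), $\mathbb E\|X-Y\|\ge s\sqrt d/1000$.

Choose optimal couplings for $W$. Averaged over instances, $W^2(\mathrm{law}(X_i),\mu^*)$ is then at least $s^2d/10^6$ for every $i\in\mathcal V_1$. The squared distance between joint laws is at least the sum of the squared distances between their marginals. Since $|\mathcal V_1|\ge N/4$, some instance has

$$\mathrm{Err}\ge s\sqrt d/2000 .\tag{13}$$

This proves (b).

### Step 7: Near isotropy

In Case I, every $f_i$ is invariant under changing the sign of any coordinate. So the target has mean zero and diagonal covariance.

By Step 1 of Appendix B, almost everywhere $\partial_lF(x)=c_l(x)\,x(l)$, with $1\le c_l(x)\le1+16\beta\le\kappa$. Integration by parts gives $\mathbb E[c_l(Y)\,Y(l)^2]=1$. Hence every coordinate variance lies in $[1/\kappa,1]$, which proves (c). ∎

## Appendix E. Proof of Corollary 7

**Upper bound.** Let $\|\cdot\|_{\mathcal K}$ denote the Minkowski functional of a convex set $\mathcal K$. Agent $a$ replaces its constraint by the convex function

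$$h_a(x)=2d\,(\|x\|_{\mathcal K_a}-1)_+\le2d\big(2\|x\|/\sqrt d-1\big)_+\le2\|x\|^2 .$$

Then (1) holds with $N=2$ and $\kappa=9$, and $\tau_G=1$. Theorem 5(a) gives error at most $23\sqrt d/K$ relative to the penalized target $\mu'$.

Let $\mathsf Z$ and $\mathsf Z'$ be the normalizing constants of $\mu^*$ and $\mu'$, and put $\mathcal K=\mathcal K_1\cap\mathcal K_2$. Since $h_1+h_2\ge2d(\|x\|_{\mathcal K}-1)_+$,

$$\mathsf Z'\le\int_0^\infty2d\,e^{-2dv}\int_{(1+v)\mathcal K}e^{-\|x\|^2/2}\,\mathrm dx\,\mathrm dv\le\mathsf Z\int_0^\infty2d\,e^{-2dv}(1+v)^d\,\mathrm dv\le2\mathsf Z .$$

Thus $\mathrm{KL}(\mu^*\|\mu')\le\log2$.

Talagrand's inequality states that $W^2(\nu,\mu')\le2\,\mathrm{KL}(\nu\|\mu')$ for all $\nu$ when $\mu'$ is 1-strongly log-concave (Otto and Villani, 2000). Hence $W(\mu^*,\mu')<1.2$, and the triangle inequality finishes the proof.

**Lower bound.** Use Case III with $T=4K+4$. The sets are symmetric, and $0\le\Psi_a\le2\|x\|^2$ gives

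$$\Big\{\|x\|^2\le\frac d{2(1+2\beta)}\Big\}\subset\mathcal K_a\subset\Big\{\|x\|^2\le\frac d2\Big\}.$$

These inclusions imply those in the statement. We have $s\ge c\beta/K$, so the assumption on $d$ implies (3). Step 6 of Appendix D uses only Lemmas 3 and 4, and therefore (13) applies. ∎
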